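# EXACT CONDITIONS ON STEP SIZES AND ERRORS FOR FINITE CONVERGENCE IN WEAKLY SHARP MONOTONE MIXED VARIATIONAL INEQUALITIES IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact proximal point method with step sizes $\lambda_k$ and errors $e_k$ is studied for mixed variational inequalities whose mapping is monotone and continuous at the solutions, and whose solution set is weakly sharp. In $\mathbb R^n$, $n\ge3$, the iterates eventually stay in the solution set, for every such problem and every starting point, if and only if $\sum\lambda_k=\infty$, $e_k/\lambda_k\to0$ and the series $\sum e_k$ converges, possibly only conditionally. For $n\le2$ the first two conditions are necessary and sufficient. The solution sets in $\mathbb R^n$ for which the first two conditions always suffice are exactly those that have an interior point or are Motzkin decomposable. In any Hilbert space, the first two conditions suffice when the partial sums of the errors have finite $q$-variation for some $q<2$. This fails for $q=2$ in infinite dimensions.

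**Keywords.** Finite convergence; Mixed variational inequalities; Nonsummable errors; Proximal point method; Weak sharpness.

**2020 Mathematics Subject Classification.** 49J40, 65K15, 90C33.

## 1. INTRODUCTION

Rockafellar [19] proved that the proximal point method converges weakly under absolutely summable errors, and that its exact form terminates when the origin is interior to a value of the operator. Luque [12] and Ferris [7] obtained termination for problems with more than one solution, the latter under the condition of weak sharp minima (see also [4]). Patriksson [17] carried this condition over to variational inequalities, and Marcotte and Zhu [13] and Xiu and Zhang [23] derived finite convergence from it. In Hilbert spaces, Matsushita and Xu [14] replaced strong convergence of the iterates by strong convergence of their projections onto the solution set. Al-Homidan, Ansari and Nguyen [1] avoided that assumption by using one sharpness modulus for all solutions. Related results are available for maximal monotone operators [21] and for equilibrium problems [15, 22]. Nonsummable errors have also been studied in order to reach approximate solutions [10, 25], or under conditions of strong monotonicity type [2].

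Mixed variational inequalities (MVIs), which go back to Lescarret [11] and Browder [3], contain both variational inequalities and convex programs. Their weak sharpness was studied by Huang and He [9] and by Nguyen and Qin [16]. The result closest to ours is [16, Theorem 3.2]. It gives finite convergence of the inexact proximal point method when $\liminf\lambda_k>0$, $e_k\to0$, $x_{k+1}-x_k\to0$ and one of six further conditions holds. Five of these six conditions are again assumptions on the iterates. They arise in part because the modulus of sharpness may vary over the solution set, and the errors may carry the iterates to places where it is arbitrarily small.

In this paper, we determine what must be assumed about the step sizes and errors when nothing is assumed about the iterates. Consider monotone MVIs with a weakly sharp solution set and a mapping that is continuous at the solutions. Our main result, Theorem 3.3, states that for $n\ge3$ the method terminates on all such problems in $\mathbb R^n$ if and only if
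$$\sum\lambda_k=\infty,\qquad e_k/\lambda_k\to0,\qquad \sum e_k\ \text{converges}.$$
For $n\le2$ the last condition is to be deleted. Theorem 3.4 identifies all solution sets in $\mathbb R^n$ for which it can be deleted. In Hilbert spaces we prove a sufficient condition in terms of $q$-variation, $q<2$, and show that this range of exponents is optimal. We do not obtain a necessary and sufficient condition in infinite dimensions. We also show that all six cases of [16, Theorem 3.2], including the nonmonotone ones, remain true under the first two conditions above and without the assumption $x_{k+1}-x_k\to0$.

While the iterates stay in the solution set, they follow the partial sums of the errors, reflected at the boundary of that set. We therefore borrow two tools from the theory of reflected paths. One is the interior ball estimate used by Tanaka [20] and Cépa [6]. The other is Young's inequality [24], which has been applied to sweeping processes in [5]. Weak sharpness lets us use these tools for iterates that lie outside the solution set.

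Section 2 contains notation and two lemmas. In Section 3 we prove the sufficient conditions, then their converses, and end with an infinite-dimensional example.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space with open unit ball $\mathbb B$. For a nonempty closed convex set $C$, we write $P_C$ for the projection, $T_C(x)$ and $N_C(x)$ for the tangent and normal cones, $C^\circ$ for the polar cone and $0^+C$ for the recession cone. The set $C$ is *Motzkin decomposable* if it is the sum of a compact convex set and a closed convex cone [8].

Let $X\subset H$ be closed and convex, let $F:H\to H$, and let $\theta:H\to\mathbb R$ be continuous and convex. The MVI asks for $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle+\theta(x)-\theta(x^*)\ge0,\quad\forall x\in X.\tag{2.1}$$
As in [16], its solution set $X^*$ is assumed to be nonempty, closed and convex. We leave aside the case $X^*=X$, in which every termination statement below is trivial. We write $P:=P_{X^*}$ and $d(x):=\|x-Px\|$. Continuity of $F$ on $X^*$ means continuity at each point of $X^*$.

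**Definition 2.1** ([16]). The set $X^*$ is *weakly sharp* if
$$-F(s)\in\operatorname{int}\Big(\bigcap_{x\in X^*}\big(\partial\theta(x)+[T_X(x)\cap N_{X^*}(x)]^\circ\big)\Big),\quad\forall s\in X^*.\tag{2.2}$$

For $s\in X^*$ and $x,y\in X$, set
$$\alpha(s):=\inf_{z\in X\setminus X^*}\frac{\langle F(s),z-Pz\rangle+\theta(z)-\theta(Pz)}{d(z)},\qquad \Gamma(x,y):=\langle F(x),x-y\rangle+\theta(x)-\theta(y).$$

**Lemma 2.1.** *Let $X^*$ be weakly sharp, $s,s'\in X^*$ and $x\in X$. Then:*

(i) *$\alpha(s)>0$ and $|\alpha(s)-\alpha(s')|\le\|F(s)-F(s')\|$;*

(ii) *$\Gamma(x,Px)\ge\big(\alpha(Px)-\|F(x)-F(Px)\|\big)d(x)$;*

(iii) *if $F$ is monotone on $X$, then $\Gamma(x,s+r)\ge\alpha(s)d(x)$ for all $r\in0^+X^*$.*

*Proof.* The positivity of $\alpha(s)$ is the implication (a)$\Rightarrow$(b) of [16, Theorem 3.1]. The rest of (i), and (ii), follow from the Cauchy–Schwarz inequality. For (iii), monotonicity gives
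$$\Gamma(x,s)\ge\big[\langle F(s),x-Px\rangle+\theta(x)-\theta(Px)\big]+\big[\langle F(s),Px-s\rangle+\theta(Px)-\theta(s)\big]\ge\alpha(s)d(x),$$
because the second bracket is nonnegative by (2.1). This holds at every solution. Hence the concave function $\tau\mapsto\Gamma(x,s+\tau r)$ is nonnegative on $\mathbb R_+$, and so it is nondecreasing. $\square$

For a sequence $a=\{a_k\}\subset H$, $q\ge1$ and $m<l$, the $q$-variation of $a$ on $[m,l]$ is
$$\operatorname{Var}_q(a;m,l):=\max\Big(\sum_i\|a_{k_{i+1}}-a_{k_i}\|^q\Big)^{1/q},$$
where the maximum is over all partitions $m=k_0<k_1<\dots<k_r=l$. The sequence has *finite $q$-variation* if $\sup_l\operatorname{Var}_q(a;1,l)<\infty$. Such a sequence is Cauchy. The next lemma, with its proof, is due to Young [24].

**Lemma 2.2.** *For $1\le q<2$ there is a constant $\kappa=\kappa(q)$ such that, for all sequences $a,b$ in $H$ and all $m<l$,*
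$$\Big|\sum_{k=m}^{l-1}\langle a_{k+1}-a_m,\,b_{k+1}-b_k\rangle\Big|\le\kappa\operatorname{Var}_2(a;m,l)\operatorname{Var}_q(b;m,l).$$

*Proof.* Let $\Lambda$ be the product of the two variations and let $\sigma:=1/2+1/q>1$. To each partition associate the sum $\sum_i\langle a_{k_{i+1}}-a_m,b_{k_{i+1}}-b_{k_i}\rangle$. Deleting an interior point $k_i$ changes this sum by at most
$$\delta_i:=\|a_{k_{i+1}}-a_{k_i}\|\,\|b_{k_i}-b_{k_{i-1}}\|.$$
Hölder's inequality gives $\sum_i\delta_i^{1/\sigma}\le\Lambda^{1/\sigma}$. So, if there are $r$ interior points, one of them has $\delta_i\le r^{-\sigma}\Lambda$. Start from the finest partition and delete such points one at a time. The sum for the trivial partition has absolute value at most $\Lambda$, so we may take $\kappa=1+\sum_{r\ge1}r^{-\sigma}$. $\square$

## 3. MAIN RESULTS

Given $\{\lambda_k\}\subset(0,\infty)$, $\{e_k\}\subset H$ and $x_1\in H$, the inexact proximal point method of [16] selects $x_{k+1}\in X$ such that
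$$\langle F(x_{k+1})+\lambda_k^{-1}(x_{k+1}-x_k+e_k),\,y-x_{k+1}\rangle+\theta(y)-\theta(x_{k+1})\ge0,\quad\forall y\in X.\tag{3.1}$$
Our results apply to any sequence satisfying (3.1). We say that it *terminates* if $x_k\in X^*$ for all large $k$. Put
$$p_k:=Px_k,\qquad d_k:=d(x_k),\qquad u_k:=x_k-e_k-x_{k+1},\qquad W_k:=-\sum_{i<k}e_i.$$
Then (3.1) reads
$$\langle u_k,x_{k+1}-y\rangle\ge\lambda_k\Gamma(x_{k+1},y),\quad\forall y\in X.\tag{3.2}$$
Our basic condition on the parameters is
$$\sum_{k=1}^\infty\lambda_k=\infty\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\|e_k\|}{\lambda_k}=0.\tag{3.3}$$

**Theorem 3.1.** *Let $X^*$ be weakly sharp, let $\{x_k\}$ satisfy (3.1), and assume (3.3). Then $\{x_k\}$ terminates under either of the following conditions:*

(i) *$F$ is monotone on $X$, and $\{p_k\}\subset C+0^+X^*$ for some $C\subset X^*$ with $\inf_C\alpha>0$;*

(ii) *$\liminf_{k\to\infty}\big(\alpha(p_k)-\|F(x_k)-F(p_k)\|\big)>0$.*

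*Proof.* In both cases, Lemma 2.1 and (3.3) provide $c>0$ and $k_0$ such that
$$\Gamma(x_{k+1},p_{k+1})\ge2c\,d_{k+1}\quad\text{and}\quad\|e_k\|\le c\lambda_k,\qquad\forall k\ge k_0.$$
Let $k\ge k_0$ and $d_{k+1}>0$. The unit vector $\nu:=(x_{k+1}-p_{k+1})/d_{k+1}$ belongs to $N_{X^*}(p_{k+1})$. Taking $y=p_{k+1}$ in (3.2), we get
$$2c\lambda_k\le\langle u_k,\nu\rangle=\langle x_k-p_k,\nu\rangle+\langle p_k-p_{k+1},\nu\rangle-d_{k+1}-\langle e_k,\nu\rangle\le d_k-d_{k+1}+c\lambda_k.$$
Thus $d_{k+1}\le\max\{0,d_k-c\lambda_k\}$ for all $k\ge k_0$. It follows that $d_k=0$ whenever $k>k_0$ and $c\sum_{i=k_0}^{k-1}\lambda_i\ge d_{k_0}$. $\square$

We shall often use the following assumption.

**(A)** $F$ is monotone on $X$ and continuous on $X^*$, and $X^*$ is weakly sharp.

**Corollary 3.1.** *Let $X^*$ be weakly sharp, let $\{x_k\}$ satisfy (3.1), and assume (3.3). Then $\{x_k\}$ terminates in each of the following cases:*

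(a) *$F$ is monotone on $X$ and constant on $X^*$;*

(b) *(A) holds and $\{p_k\}$ is relatively compact;*

(c) *$F$ is continuous on $X^*$, and $\{x_k\}$ is relatively compact with all cluster points in $X^*$;*

(d) *$F$ is uniformly continuous on $X$ and constant on $X^*$, and $d_k\to0$;*

(e) *(A) holds, and $X^*$ has an interior point or is Motzkin decomposable.*

*Proof.* By Lemma 2.1(i), the positive function $\alpha$ is constant if $F$ is constant on $X^*$, and continuous if $F$ is continuous on $X^*$. Hence Theorem 3.1(i) applies in case (a) with $C=X^*$, and in case (b) with $C=\operatorname{cl}\{p_k\}$. In the Motzkin decomposable case of (e), it applies with $C$ equal to the compact summand.

In case (d), condition (ii) of Theorem 3.1 is immediate. In case (c), choose a subsequence which realizes the lower limit in that condition and converges to some $\bar x\in X^*$. Along it $p_k\to\bar x$, so the lower limit equals $\alpha(\bar x)>0$.

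Finally, assume (A) and $\operatorname{int}X^*\ne\emptyset$. For $s,s'\in X^*$, the inequalities (2.1) at $s$ and at $s'$, together with monotonicity, give $\theta(s')=\theta(s)-\langle F(s),s'-s\rangle$. So every $-F(s)$ is the gradient of an affine function that agrees with $\theta$ on $X^*$. There is only one such function. Thus $F$ is constant on $X^*$, and (a) applies. $\square$

**Remark 3.1.** Cases (a)–(d) contain the six cases of [16, Theorem 3.2]. The assumptions $\liminf\lambda_k>0$ and $e_k\to0$ made there imply (3.3), and the assumption $x_{k+1}-x_k\to0$ is no longer needed.

The next theorem makes no assumption on the iterates.

**Theorem 3.2.** *Assume (A) and (3.3), and let $\{x_k\}$ satisfy (3.1). Then $\{p_k\}$ converges strongly and $\{x_k\}$ terminates under either of the following conditions:*

(i) *$X^*$ has an interior point relative to its closed affine hull, and $\sum Qe_k$ converges strongly, where $Q$ is the orthogonal projection onto the subspace $L$ parallel to that hull;*

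(ii) *$\{W_k\}$ has finite $q$-variation for some $q\in[1,2)$.*

*Proof.* By Corollary 3.1(b), it is enough to prove that $\{p_k\}$ converges.

(i) Choose $s$ and $\rho>0$ such that $s+v\in X^*$ for all $v\in L$ with $\|v\|\le\rho$. For these $v$, (3.2) and Lemma 2.1(iii) give $\langle u_k,x_{k+1}-s-v\rangle\ge0$. Hence $\langle u_k,x_{k+1}-s\rangle\ge\rho\|Qu_k\|$. They also give $\langle u_k,x_{k+1}-s\rangle\ge\lambda_k\alpha(s)d_{k+1}$. Adding the two bounds, we obtain
$$2\langle u_k,x_{k+1}-s\rangle\ge\rho\|Qu_k\|+\lambda_k\alpha(s)d_{k+1}.\tag{3.4}$$

Set $r_k:=\sum_{i\ge k}Qe_i$ and $z_k:=x_k-s-r_k$. Then $r_k\in L$, $r_k\to0$ and $z_k-z_{k+1}=u_k+(I-Q)e_k$. Since $X^*\subset s+L$, we have $\|(I-Q)(x_{k+1}-s)\|\le d_{k+1}$. By (3.4),
$$\begin{aligned}\|z_k\|^2-\|z_{k+1}\|^2&\ge2\langle z_k-z_{k+1},z_{k+1}\rangle\\
&=2\langle u_k,x_{k+1}-s\rangle-2\langle Qu_k,r_{k+1}\rangle+2\langle e_k,(I-Q)(x_{k+1}-s)\rangle\\
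&\ge(\rho-2\|r_{k+1}\|)\|Qu_k\|+(\lambda_k\alpha(s)-2\|e_k\|)d_{k+1}.\end{aligned}$$
For large $k$ the last line is at least $\rho\|Qu_k\|/2$. Therefore $\sum\|Qu_k\|<\infty$. Since $Qx_{k+1}=Qx_k-Qe_k-Qu_k$, the sequence $\{Qx_k\}$ converges. So does $p_k=P(s+Q(x_k-s))$.

(ii) Let $\omega:=\sup_l\operatorname{Var}_q(W;1,l)$. For every $s\in X^*$, (3.2) and Lemma 2.1(iii) give
$$\begin{aligned}\|x_k-s\|^2-\|x_{k+1}-s\|^2&\ge2\langle u_k+e_k,x_{k+1}-s\rangle\\&\ge2\lambda_k\alpha(s)d_{k+1}-2\|e_k\|d_{k+1}+2\langle e_k,p_{k+1}-s\rangle.\end{aligned}$$
Sum over $m\le k<l$, write $p_{k+1}-s=(p_{k+1}-p_m)+(p_m-s)$, and apply Lemma 2.2. This yields
$$\begin{aligned}\|x_l-s\|^2+2\alpha(s)\sum_{k=m}^{l-1}\lambda_kd_{k+1}\le{}&\|x_m-s\|^2+2\sum_{k=m}^{l-1}\|e_k\|d_{k+1}+2\omega\|p_m-s\|\\&+2\kappa\operatorname{Var}_2(p;m,l)\operatorname{Var}_q(W;m,l).\end{aligned}\tag{3.5}$$

Fix $s_0\in X^*$ and choose $M$ with $2\|e_k\|\le\alpha(s_0)\lambda_k$ for all $k\ge M$. For $N>M$, put
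$$V:=\operatorname{Var}_2(p;M,N),\qquad E:=2\sum_{k=M}^{N-1}\|e_k\|d_{k+1}.$$
With $s=s_0$, $m=M$ and $l=N$, the left side of (3.5) is at least $2E$. Hence
$$E\le c_0+2\kappa\omega V,\qquad c_0:=\|x_M-s_0\|^2+2\omega\|p_M-s_0\|.\tag{3.6}$$

Next take $s=p_m$ in (3.5). Since $\|x_l-p_m\|^2\ge d_l^2+\|p_l-p_m\|^2$, we obtain
$$\|p_l-p_m\|^2\le d_m^2-d_l^2+2\sum_{k=m}^{l-1}\|e_k\|d_{k+1}+2\kappa\operatorname{Var}_2(p;m,l)\operatorname{Var}_q(W;m,l).$$
Add these inequalities over the intervals $[m,l]$ of a partition of $[M,N]$ that realizes $V$. Over these intervals, $\sum\operatorname{Var}_2(p;m,l)^2\le V^2$. Also $\sum\operatorname{Var}_q(W;m,l)^2\le\omega^2$, because $q\le2$. The Cauchy–Schwarz inequality and (3.6) now give
$$V^2\le d_M^2+E+2\kappa\omega V\le d_M^2+c_0+4\kappa\omega V.$$
Thus $V$ is bounded independently of $N$, and $\{p_k\}$ is a Cauchy sequence. $\square$

We turn to the converses. The main counterexamples share the following form.

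**Lemma 3.1.** *Let $H=H_1\times H_2$, let $D\subset H_1$ be nonempty, closed and convex, and let $K\subset H_2$ be a nonzero closed convex cone. Let $X=D\times K$, $\theta=0$ and $F(y,t)=(F_1(y,t),F_2(y))$ on $X$, where*
$$F_1(y,0)=0\quad\text{and}\quad-F_2(y)\in\operatorname{int}K^\circ,\qquad\forall y\in D.$$
*Then $X^*=D\times\{0\}$, and $X^*$ is weakly sharp. If $x_k=(y_k,0)$ and $x_{k+1}=(y_{k+1},0)$ satisfy (3.1) with $e_k=(e_k',e_k'')$, then*
$$y_{k+1}=P_D(y_k-e_k')\qquad\text{and}\qquad-e_k''-\lambda_kF_2(y_{k+1})\in K^\circ.\tag{3.7}$$

*Proof.* A point $(y,t)\in X$ is a solution if and only if $-F(y,t)\in N_D(y)\times N_K(t)$. This holds when $t=0$. Conversely, it implies $\langle F_2(y),t\rangle=0$, and hence $t=0$.

At $x=(y,0)$, we have $T_X(x)\cap N_{X^*}(x)=(T_D(y)\cap N_D(y))\times K=\{0\}\times K$. The polar of this cone is $H_1\times K^\circ$, so (2.2) holds. Finally, (3.1) says that $u_k-\lambda_kF(x_{k+1})\in N_D(y_{k+1})\times K^\circ$, which is (3.7). $\square$

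Call a pair of sequences $\{\lambda_k\}\subset(0,\infty)$, $\{e_k\}\subset\mathbb R^n$ *admissible* if, for every MVI in $\mathbb R^n$ satisfying (A), every sequence satisfying (3.1) terminates.

**Theorem 3.3.** *Let $\{\lambda_k\}\subset(0,\infty)$ and $\{e_k\}\subset\mathbb R^n$.*

(a) *For $n\in\{1,2\}$, the pair is admissible if and only if (3.3) holds.*

(b) *For $n\ge3$, the pair is admissible if and only if (3.3) holds and $\sum e_k$ converges.*

*Moreover, if $n\ge3$ and $\sum e_k$ diverges, there is a problem in $\mathbb R^n$ satisfying (A), with $\theta=0$ and $F$ linear and skew-symmetric, on which the method terminates from no starting point.*

*Proof.* A nonempty closed convex subset of $\mathbb R$ or $\mathbb R^2$ has an interior point or lies in a line, and in the latter case it is Motzkin decomposable. So sufficiency in (a) follows from Corollary 3.1(e). Sufficiency in (b) follows from Theorem 3.2(i), since nonempty convex sets in $\mathbb R^n$ have relative interior points.

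To see that (3.3) is necessary, take $X=\mathbb R^n$, $F=0$ and $\theta=\varepsilon\|\cdot\|$ with $\varepsilon>0$. Then $X^*=\{0\}$ is weakly sharp, and $\|u_k\|\le\varepsilon\lambda_k$ for all $k$. Termination forces $\|e_k\|\le\varepsilon\lambda_k$ for large $k$. As $\varepsilon$ is arbitrary, $e_k/\lambda_k\to0$. If in addition $\sum\lambda_k<\infty$, then $\sum(\varepsilon\lambda_k+\|e_k\|)<\infty$, and a sequence with $\|x_1\|$ larger than this sum never reaches $0$.

It remains to prove the last assertion. Let $n\ge3$ and suppose that $\{W_k\}$ does not converge.

*Step 1: a family of problems.* The vectors $v$ for which $\{\langle W_k,v\rangle\}$ converges form a proper subspace $Y$. By avoiding countably many proper subspaces, choose a unit vector $w$ such that $w^\perp\ne Y$ and
$$\langle e_k,w\rangle\ne0\quad\text{whenever }e_k\ne0.\tag{3.8}$$
Choose a two-dimensional subspace $\Pi\subset w^\perp$ that is not contained in $Y$. Then $Z_k:=P_\Pi W_k$ does not converge.

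Let $(a,b)$ be orthonormal coordinates on $\Pi$ and let $c>0$; both are fixed in Step 2. Write $Z_k=(A_k,B_k)$. Let $c/2=\gamma_0\ge\gamma_1\ge\cdots$ be positive numbers, to be fixed in Step 3. For $b\ge0$, set
$$g(b):=\sup_{i\ge0}\gamma_i\Big(1-\frac b{i+1}\Big),\qquad G(b):=c\Big(1-\frac{\exp(-b)}2\Big).$$
The function $g$ is positive, convex and nonincreasing, and $g(b)\le\gamma_j$ for $b\ge j$. The function $G$ is concave and strictly increasing, and $g\le c/2\le G<c$. Thus
$$D:=\{(a,b):b\ge0,\ g(b)\le a\le G(b)\}$$
is nonempty, closed and convex, and $0<a<c$ on $D$.

Complete $(a,b)$ to orthonormal coordinates $(a,b,z,t)$ on $\mathbb R^n$, where $z\in\mathbb R^{n-3}$ and $t=\langle x,w\rangle$. Put
$$X:=D\times\mathbb R^{n-3}\times\mathbb R_+,\qquad F(a,b,z,t):=(-t,0,0,a),\qquad\theta:=0.$$
By Lemma 3.1, this problem satisfies (A). Each subproblem (3.1) is strongly monotone and Lipschitz, so it has a unique solution.

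If $x_k\in X^*$ for all $k\ge j$, then by (3.7) the first two coordinates of $x_k$ satisfy, for $k\ge j$,
$$(a_k,b_k)\in D,\qquad(a_{k+1},b_{k+1})=P_D\big((a_k,b_k)+Z_{k+1}-Z_k\big),\tag{3.9}$$
$$-\langle e_k,w\rangle\le\lambda_ka_{k+1}.\tag{3.10}$$
For any sequence satisfying (3.9), define
$$(\xi_k,\eta_k):=(a_{k+1},b_{k+1})-(a_k,b_k)-(Z_{k+1}-Z_k).$$
Then $\xi_k(a-a_{k+1})+\eta_k(b-b_{k+1})\ge0$ for all $(a,b)\in D$. Test this inequality with $(a_{k+1},b_{k+1}+1)$, with $(g(b_{k+1}),b_{k+1})$, and with $(G(b),b)$ for $b=b_{k+1}$ and $b\downarrow b_{k+1}$. We obtain
$$\eta_k\ge0,\qquad\xi_k>0\ \Rightarrow\ a_{k+1}=g(b_{k+1}),\qquad\xi_k<0\ \Rightarrow\ \eta_k\ge|\xi_k|\,G'(b_{k+1}).\tag{3.11}$$
In particular, $b_k-B_k$ is nondecreasing.

*Step 2: choice of the coordinates and of $c$.* Call a pair $m<l$ a *descent* if
$$A_m-A_l>c\qquad\text{and}\qquad A_l<A_i\quad\text{for }m\le i<l.$$
Call a descent *$j$-good* if $m\ge j$ and, for every choice of $\{\gamma_i\}$, every sequence satisfying (3.9) for $k\ge j$ has $b_i\ge j$ for all $m<i\le l$. A $j$-good descent is also $j'$-good for $j'\le j$. We claim that the coordinates and $c$ can be chosen so that $j$-good descents exist for every $j$.

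Suppose first that $\{Z_k\}$ is bounded. Choose the coordinates so that $\{A_k\}$ does not converge, and take $0<2c<\limsup A_k-\liminf A_k$. There are descents with arbitrarily large $m$: take $A_m$ close to the upper limit, and let $l$ be the first later index with $A_l<A_m-c$.

There are also infinitely many disjoint intervals $[r,r']$ with $A_{r'}-A_r\ge2c$. Fix such a family, and consider a sequence satisfying (3.9) for $k\ge j$. On each of these intervals with $r\ge j$,
$$\sum_{k=r}^{r'-1}\xi_k=a_{r'}-a_r-(A_{r'}-A_r)\le-c.$$
Put $M_j:=j+2\sup_k|B_k|$, and suppose that $b_i<j$ for some $i>j$. Since $b_k-B_k$ is nondecreasing, we have $b_k\le M_j$ for $j\le k\le i$. Also,
$$\sum_{k=j}^{i-1}\eta_k=b_i-b_j-(B_i-B_j)\le M_j.$$
By (3.11), at most $M_j/(cG'(M_j))$ of the fixed intervals lie in $[j,i]$. This bounds $i$ by a number that depends neither on $\{\gamma_i\}$ nor on the sequence. Hence every descent with $m$ large enough is $j$-good.

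Suppose now that $\{Z_k\}$ is unbounded. Take $c=1$ and $R_N:=\max_{k\le N}\|Z_k\|$, so that $R_N\to\infty$. Along a subsequence of values of $N$, the sets $\{Z_k/R_N:k\le N\}$ converge in the Hausdorff metric to a compact set $\Omega$. This set contains $0$ and a unit vector. For each fixed $j$, the sets $\{Z_k/R_N:j\le k\le N\}$ have the same limit.

The planar set $\operatorname{conv}\Omega$ has at most countably many edges. So there are orthonormal $v,v'\in\Pi$ such that each of the linear functions given by $v$, $-v$ and $v'$ has a unique minimizer on $\Omega$. The first two minimizers differ, since $\Omega$ is not a singleton, and so one of them differs from the third. We thus have an orthonormal basis $v_1,v_2$ of $\Pi$ whose linear functions have unique minimizers $\zeta_1\ne\zeta_2$ on $\Omega$. By compactness, for $h\in\{1,2\}$ and any indices $i_N\in[j,N]$,
$$\langle v_h,Z_{i_N}\rangle\le1+\min_{j\le k\le N}\langle v_h,Z_k\rangle\ \ \text{for all }N\quad\Longrightarrow\quad Z_{i_N}/R_N\to\zeta_h.\tag{3.12}$$

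Fix $j$, and let $l_h=l_h(N)$ be the first index in $[j,N]$ that minimizes $\langle v_h,Z_k\rangle$. By (3.12), $l_1\ne l_2$ for large $N$. After exchanging $v_1$ and $v_2$ if necessary, we have $l_2<l_1$ for infinitely many $N$, and we keep only these $N$. Take $A_k=\langle v_1,Z_k\rangle$, $B_k=\langle v_2,Z_k\rangle$ and $l=l_1$. Since
$$(A_{l_2}-A_l)/R_N\to\langle v_1,\zeta_2-\zeta_1\rangle>0,$$
for large $N$ there is a last index $m\in[l_2,l)$ with $A_m>A_l+1$. The pair $(m,l)$ is a descent, and $A_i\le A_l+1$ for $m<i\le l$. By (3.11) and (3.12), every sequence satisfying (3.9) for $k\ge j$ has
$$b_i\ge B_i-B_{l_2}=R_N\big(\langle v_2,\zeta_1-\zeta_2\rangle+o(1)\big),$$
uniformly for $m<i\le l$. The right side depends only on $\{Z_k\}$ and tends to infinity. So $(m,l)$ is $j$-good for large $N$.

The ordering of $v_1,v_2$ may depend on $j$. However, one ordering works for infinitely many $j$, and therefore for all $j$. The claim is proved.

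*Step 3: choice of $\{\gamma_j\}$.* For each $j\ge1$, pick a $j$-good descent $(m(j),l(j))$. Since $A_{l(j)}<A_{l(j)-1}$, we have $e_{l(j)-1}\ne0$. By (3.8), the number $\langle e_{l(j)-1},w\rangle$ is nonzero, and one sign occurs for infinitely many $j$. Using only descents with that sign, and replacing $w$ by $-w$ if necessary, we may assume that this number is negative for every $j$. Define
$$\gamma_j:=\min\Big\{\gamma_{j-1},\ \frac{-\langle e_{l(j)-1},w\rangle}{2\lambda_{l(j)-1}}\Big\}.$$

Suppose that a sequence generated by (3.1) satisfies $x_k\in X^*$ for all $k\ge j$. Write $m=m(j)$ and $l=l(j)$. Then
$$\sum_{k=m}^{l-1}\xi_k=a_l-a_m+A_m-A_l>0.$$
Let $i\in(m,l]$ be the last index with $\xi_{i-1}>0$. By (3.11) and $j$-goodness, $a_i=g(b_i)\le\gamma_j$. Since $\xi_k\le0$ for $i\le k<l$, it follows that
$$a_l\le a_i+A_l-A_i\le\gamma_j.$$
Now (3.10) gives $-\langle e_{l-1},w\rangle\le\lambda_{l-1}\gamma_j$, which contradicts the choice of $\gamma_j$. $\square$

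**Remark 3.2.** Let $n\ge3$, $\lambda_k=1$ and $v\ne0$. The errors $e_k=(-1)^kv/\log(k+1)$ are admissible, while the smaller errors $e_k=v/k$ are not. A tolerance rule $\|e_k\|\le\varepsilon_k$ guarantees admissibility if and only if $\sum\varepsilon_k<\infty$. Independent centered random errors with $\sum\mathbb E\|e_k\|^2<\infty$ are almost surely admissible, since their series converges almost surely.

We next fix the solution set instead of the errors, and prove the converse of Corollary 3.1(e) in $\mathbb R^n$.

**Theorem 3.4.** *For a nonempty closed convex set $S\subset\mathbb R^n$, the following are equivalent:*

(a) *$S$ has an interior point or is Motzkin decomposable.*

(b) *For every MVI in $\mathbb R^n$ satisfying (A) with $X^*=S$, and all parameters satisfying (3.3), every sequence satisfying (3.1) terminates.*

*If (a) fails, there is a counterexample to (b) with $\theta=0$, $F$ continuous, $\lambda_k=1$, $e_k\to0$ and $x_{k+1}-x_k\to0$.*

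*Proof.* The implication (a)$\Rightarrow$(b) is Corollary 3.1(e). Suppose that (a) fails. After a rigid motion, $S=D\times\{0\}$, where $D\subset\mathbb R^{n-1}$ is not Motzkin decomposable. Let $L_0$ be the lineality space of $D$, and let $D_0:=D\cap L_0^\perp$.

A closed convex set containing no line is the convex hull of its extreme points and extreme directions [18, Theorem 18.5]. Hence $D=\operatorname{conv}(\operatorname{ext}D_0)+0^+D$, and $\operatorname{ext}D_0$ must be unbounded. Exposed points are dense among extreme points [18, Theorem 18.6]. So $D_0$ has exposed points $s_m$ with $\|s_{m+1}\|\ge\|s_m\|+3$.

Choose $h_m\in L_0^\perp$ with $\langle h_m,y-s_m\rangle<0$ for all $y\in D_0\setminus\{s_m\}$. By compactness, we can scale $h_m$ so that $\langle h_m,y-s_m\rangle\le-1$ for $y\in D_0$ with $\|y-s_m\|=1$. By convexity, the same bound holds when $\|y-s_m\|\ge1$. Set
$$\varphi_m(y):=\frac m{m+1}\max\{0,\,1+\langle h_m,y-s_m\rangle\}^2.$$
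This function is convex and continuously differentiable. On $D$, it vanishes together with its gradient outside $s_m+\mathbb B+L_0$, and these sets are at mutual distance at least $1$. Therefore $\varphi:=\sum\varphi_m$ and $\psi:=\sum\nabla\varphi_m$ are continuous on $D$. Moreover, $\varphi<1$ on $D$, $\varphi(s_m)=m/(m+1)$, and
$$\Delta(y,y'):=\varphi(y')-\varphi(y)-\langle\psi(y),y'-y\rangle\ge0,\quad\forall y,y'\in D.$$

Let $X:=D\times\mathbb R_+$ and $\theta:=0$. Define $F(y,t):=(t\psi(y),1-\varphi(y))$ on $X$, and extend it to $\mathbb R^n$ as $F\circ P_X$. On $X$,
$$\langle F(y,t)-F(y',t'),(y-y',t-t')\rangle=t\Delta(y,y')+t'\Delta(y',y)\ge0.$$
By Lemma 3.1, (A) holds and $X^*=S$.

Put $t_m:=1/(m+m\|\psi(s_m)\|)$, so that $t_m\to0$ and $F(s_m,t_m)\to0$. For $m=1,2,\dots$, let $\{x_k\}$ visit $(s_m,0)$, $(s_m,t_m)$, $(s_m,0)$ in turn, and then move along the segment to $(s_{m+1},0)$ in steps of length at most $1/m$. Define
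$$e_k:=\begin{cases}x_k-x_{k+1},&x_{k+1}\in S,\\x_k-x_{k+1}-F(x_{k+1}),&x_{k+1}\notin S.\end{cases}$$
Then (3.1) holds with $\lambda_k=1$, and both $x_{k+1}-x_k$ and $e_k$ tend to $0$. The sequence does not terminate. $\square$

**Remark 3.3.** The set $S=\{(a,b,0):b\ge a^2\}\subset\mathbb R^3$ violates (a). Thus boundedness of $\{p_k\}$ cannot simply be deleted from [16, Theorem 3.2(ii)]. The example also shows that (2.2) does not provide a modulus common to all solutions, even for continuous monotone variational inequalities. Theorem 4.4 in the arXiv version of [1] uses such a modulus in its proof, so it should be read with that modulus as a hypothesis.

Condition (ii) of Theorem 3.2 reduces to absolute summability when $q=1$. It also covers $e_k=(-1)^kk^{-\beta}v$ for every $\beta>1/2$, because then $\|W_k-\lim_iW_i\|\le k^{-\beta}\|v\|$. Our last example shows that $q=2$ cannot be allowed, and that Theorem 3.3(b) fails in infinite dimensions. It uses a dyadic logarithmic loss of the kind familiar from the Rademacher–Menshov theory of orthogonal series.

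**Example 3.1.** *In a separable infinite-dimensional Hilbert space, there are a problem satisfying (A), with $\theta=0$ and $F$ continuous and affine, and pairwise orthogonal errors with $\sum\|e_k\|^2<\infty$, such that the method with $\lambda_k=1$ terminates from no starting point.* For such errors, $\{W_k\}$ has finite $2$-variation by Pythagoras' theorem.

For $m\ge1$, let $J:=m^2$, $E_m:=\mathbb R^{2^J}$ and $\sigma_m:=2(J2^J)^{-1/2}$. Let $I$ range over the dyadic subintervals of $\{1,\dots,2^J\}$ with $|I|\ge2$. Let $\chi_I\in E_m$ equal $-|I|^{-1/2}$ on the left half of $I$, $|I|^{-1/2}$ on its right half, and $0$ elsewhere. These Haar vectors are orthonormal. Set
$$c_I:=\tfrac12\sigma_m|I|^{1/2},\qquad h_m:=\sum_Ic_I\chi_I,\qquad D_m:=\{y\in E_m:0\le\langle y,\chi_I\rangle\le c_I\ \text{for all }I\}.$$
Since $\sum_I|I|=J2^J$, we have $\|h_m\|=1$, and $0\le\langle y,h_m\rangle\le1$ on $D_m$.

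Let $H_1$ be the Hilbert sum of the spaces $E_m$, and let $D$ consist of those $y\in H_1$ whose $m$th component lies in $D_m$ for every $m$. In $H_2:=\mathbb R\times\ell^2$, take the closed convex cone
$$K:=\Big\{(r,t):t_m\ge0\ \text{for all }m,\ \ \sum_m(1+1/m)t_m\le r\Big\}.$$
Let $X:=D\times K$, and define
$$F_1(y,r,t):=\sum_mt_mh_m,\qquad F_2(y):=\big(1,\,-(\langle y,h_m\rangle)_m\big).$$
The mapping $F=(F_1,F_2)$ is a bounded skew-symmetric operator plus a constant, so it is monotone.

For $y\in D$, we have $\langle y,h_m\rangle\to0$, and therefore $\tau:=\sup_m\langle y,h_m\rangle/(1+1/m)<1$. For $(r,t)\in K$,
$$\langle F_2(y),(r,t)\rangle\ge(1-\tau)r\ge(1-\tau)\|(r,t)\|/\sqrt2.$$
Hence $-F_2(y)\in\operatorname{int}K^\circ$, and Lemma 3.1 applies.

The errors come in consecutive blocks. In block $m$, the vector $-e_k$ first runs, in order, through $\sigma_m$ times the standard basis vectors of $E_m$. The block ends with one error for which $e_k'=0$ and $-e_k''=(0,(2/m)\delta_m)$, where $\delta_m$ is the $m$th unit vector of $\ell^2$. All these errors are pairwise orthogonal, and $\sum\|e_k\|^2=\sum_m8/m^2<\infty$.

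Suppose that the iterates lie in $X^*$ from the beginning to the end of block $m$. By (3.7), each coordinate $\langle y_k,\chi_I\rangle$ receives the increments $-\langle e_k',\chi_I\rangle$ and is truncated to $[0,c_I]$ after each step. Its last $|I|/2$ nonzero increments are positive and add up to $c_I$. So it ends at $c_I$, and $\langle y_{k+1},h_m\rangle=1$ at the last step $k$ of the block. At that step,
$$\big\langle-e_k''-F_2(y_{k+1}),\,(1+1/m,\delta_m)\big\rangle=\frac2m-\Big(1+\frac1m\Big)+1=\frac1m>0.$$
Since $(1+1/m,\delta_m)\in K$, this contradicts (3.7). Every block therefore contains an iterate outside $X^*$.
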